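# Log-concavity in set covering problems: consecutive ones and the claw

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the covers of a zero-one matrix are distributed over their sizes. If the matrix has the consecutive ones property, the number of covers with $k$ columns is ultra log-concave in $k$. The same holds for every matrix without the $3\times4$ *claw* $(\mathbf 1\,|\,I_3)$ as a submatrix, also with weights on rows and columns. Once weights are allowed, the claw is the only obstruction: a matrix containing it has row weights and column costs for which even unimodality fails. For multi-covering problems with lower and upper bounds, we show that ultra log-concavity holds for all bounds and all column subsets if and only if the sizes of the solutions of these problems never skip a value. Matrices with consecutive or circular ones satisfy this condition.

## 1 Introduction

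Let $A$ be a zero-one matrix with $n$ columns. A *cover* is a set of columns such that every row has a one in at least one of them. Write $z_k$ for the number of covers with $k$ columns. The unweighted set covering problem asks for the first $k$ with $z_k>0$. We ask about the shape of the whole sequence.

In general it can be very irregular. With two ones per row, covers are complements of independent sets in a graph, and the counts of these can rise and fall in any prescribed pattern [AMSE87]. Even the numbers of dominating sets of a tree need not be log-concave [DHP26].

Schöbel [Sch05] studies matrices with the *consecutive ones property*, in which the ones of each row form an interval. For strictly monotone matrices of this kind she matches all covers, optimal or not, with the $s$-$t$-paths of an acyclic digraph. She also treats a bicriteria problem (few columns, much covered weight) and matrices assembled from several consecutive ones blocks. This suggests the question of the present paper: *are the numbers $z_k$ log-concave in these cases, and which property of the matrix decides?*

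We prove that the consecutive ones property implies
$$z_k^2\ \ge\ \Big(1+\frac1k\Big)\Big(1+\frac1{n-k}\Big)\,z_{k-1}z_{k+1}\qquad(0<k<n).$$
In other words, the probability that $k$ distinct random columns form a cover is log-concave in $k$. The deciding property is the absence of one $3\times 4$ submatrix, the *claw*. Claw-free matrices satisfy the inequality for all row and column weights, and no other matrices do. Total unimodularity turns out to be neither necessary nor sufficient.

Inequalities of this strength are known for matroids [ALOV24, BH20], for convolutions [Lig97], and for independent sets of claw-free graphs, whose generating polynomials have only real zeros [CS07]. These results do not apply here. One row of three ones gives the polynomial $3t+3t^2+t^3$, which has non-real zeros. The rows $\{1,2\},\{2,3\}$ have minimal covers of different sizes, so covers are not the spanning sets of a matroid.

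The closest earlier results are the following.

- For consecutive ones matrices, ordinary log-concavity can be obtained by applying the discrete Prékopa–Leindler inequality [HKS21] to prefix sums.
- Leake and Mohammadi Yekta [LM26] recently proved log-concavity results for lattice point counts of totally unimodular polytopes.
- Brank and Hočevar [BrH26] show that, for consecutive ones matrices, the optimal weight covered by $k$ columns is concave in $k$. Their counterexample for general matrices contains a claw.
- Abdolazimi and Oveis Gharan [AO23] prove ultra log-concavity for the level sums of a coverage function itself. This is a different quantity from the number of covers.

We are not aware of an earlier proof of the inequality above for consecutive ones matrices, or of the characterizations given below.

Our proofs group pairs of solutions by union and intersection, following Dowling [Dow80], and use a criterion of Kahn and Neiman [KN11]. The same grouping appears in [LM26]. That work suggested the two-copy induction in Theorem 1, and we claim no priority for this device. Exchanging colours along a path, as in Lemma 4, is familiar from claw-free graphs [Ham90].

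Section 2 fixes the notation and recalls the criterion. Section 3 proves the inequality for claw-free matrices. The bicriteria problem and the weighted characterization follow in Section 4, and multi-covering problems in Section 5. Section 6 discusses rows with several blocks of ones, and Section 7 concludes.

## 2 Basic properties

Let $\mathcal M=\{1,\dots,m\}$ and $\mathcal N=\{1,\dots,n\}$ index the rows and columns of $A$, and let $\mathcal N_i=\{j: a_{ij}=1\}$. We identify row $i$ with $\mathcal N_i$, and sets of columns with their incidence vectors. The matrix $A$ is *claw-free* if no submatrix equals, up to permutations of rows and columns,
$$\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}.$$
We call the first column the *centre* and the others the *leaves*. The claw is one of Tucker's obstructions to the consecutive ones property [Tuc72]. Inspecting all triples of rows detects it in $O(m^3n)$ time.

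**Lemma 1**

1. *$A$ is claw-free if and only if, among any three rows with a common column, one is contained in the union of the other two.*
2. *Matrices with consecutive ones property are claw-free.*
3. *Deleting rows, deleting columns and repeating columns preserve claw-freeness.*

**Proof:** Three rows with a common column carry a claw exactly if each has a column missed by the other two. This is part 1. Among three intervals with a common point, one starting first and one ending last together contain all three, which gives part 2. Part 3 holds because the four columns of the claw are pairwise different. QED

For a function $\mu:2^{\mathcal N}\to\mathbb R_{\ge0}$ put $Z_k=\sum_{|S|=k}\mu(S)$. We call $\mu$, or the sequence $(Z_k)$, *ultra log-concave* if $\{k:Z_k>0\}$ is a possibly empty interval of integers and
$$Z_k^2\ \ge\ \Big(1+\frac1k\Big)\Big(1+\frac1{n-k}\Big)Z_{k-1}Z_{k+1}\qquad(0<k<n).\tag{1}$$
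Inequality (1) says that $Z_k/\binom nk$ is log-concave. An ultra log-concave sequence is log-concave and unimodal.

For $N\subseteq\mathcal N$, let $\Sigma(N)$ be the set of vectors in $\{0,\pm1\}^n$ whose support is exactly $N$. For such a vector $\sigma$, let $\mathbf 1\sigma$ be the sum of its entries, and let $\sigma^+,\sigma^-$ be the sets of its positive and negative positions. If $|N|=2r$, we call a function $\nu$ on $\Sigma(N)$ *centred* if
$$(r+1)\sum_{\mathbf 1\sigma=2}\nu(\sigma)\ \le\ r\sum_{\mathbf 1\sigma=0}\nu(\sigma).\tag{2}$$
Nonnegative combinations of centred functions are centred. For disjoint $I,N\subseteq\mathcal N$ define
$$\mu_{I,N}(\sigma)=\mu(I\cup\sigma^+)\,\mu(I\cup\sigma^-),\qquad\sigma\in\Sigma(N).$$

The next lemma is the criterion of Kahn and Neiman. We include a short proof, which also gives information about equality.

**Lemma 2 ([KN11])** *If $\mu_{I,N}$ is centred for all disjoint $I,N$ with $|N|$ even, then (1) holds. If moreover (1) is tight for some $k$, then $\mu$ is constant on the sets of size $k$.*

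**Proof:** Group the pairs $(S,T)$ with $|S|+|T|=2k$ according to $I=S\cap T$ and $N=S\triangle T$, and apply (2) to each group. If $|S|=|T|$, then $r=|S\setminus T|$. Hence
$$Z_{k+1}Z_{k-1}\ \le\ Z_k^2-v^TKv,$$
where $v=(\mu(S))_{|S|=k}$ and
$$K_{S,T}=\frac1{1+|S\setminus T|}=\int_0^1 t^{|S\triangle T|/2}\,dt .$$

For $0<t<1$, the matrix $(t^{|S\triangle T|/2})$ is a principal submatrix of a Kronecker power of $\begin{pmatrix}1&\sqrt t\\ \sqrt t&1\end{pmatrix}$. So $K$ is positive definite. By Vandermonde's identity every row of $K$ has sum
$$\sum_r\frac1{r+1}\binom kr\binom{n-k}r=\frac1{k+1}\binom{n+1}k .$$
Splitting $v$ into a constant vector and a vector orthogonal to it gives
$$v^TKv\ \ge\ \frac{\binom{n+1}k}{(k+1)\binom nk}\,Z_k^2=\frac{n+1}{(k+1)(n-k+1)}\,Z_k^2 ,$$
with equality only for constant $v$. Since $(k+1)(n-k+1)-(n+1)=k(n-k)$, inequality (1) follows. QED

## 3 Counting the covers of claw-free matrices

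We first reduce the counting inequality (2) to a question of existence.

A *sign system* on $N$ is a set $\Omega\subseteq\Sigma(N)$ with $\Omega=-\Omega$. For $\pi\in\{0,\pm1\}^n$ with support in $N$, the *fold* of $\Omega$ at $\pi$ is
$$\Omega^\pi=\{\tau\in\Sigma(N\setminus\operatorname{supp}\pi):\ \pi+\tau\in\Omega\ \text{ and }\ \pi-\tau\in\Omega\}.$$
It is a sign system on $N\setminus\operatorname{supp}\pi$, and $\Omega^0=\Omega$.

**Theorem 1** *Let $\mathcal C$ be a class of sign systems with the following two properties.*

- *(C1) Every fold of a member of $\mathcal C$ belongs to $\mathcal C$.*
- *(C2) Every member that contains a vector of sum $2$ also contains a vector of sum $0$.*

*Then the indicator function of every member on a set of even size is centred.*

**Proof:** For a member $\Omega$ on $N$ and $j\in N$, let
$$p_j(\Omega)=\#\{\sigma\in\Omega:\mathbf 1\sigma=2,\ \sigma_j=1\},\qquad q_j(\Omega)=\#\{\sigma\in\Omega:\mathbf 1\sigma=0,\ \sigma_j=1\}.$$
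We show $p_j(\Omega)\le q_j(\Omega)$ by induction on $|N|$. This suffices: if $|N|=2r$, summing over $j\in N$ counts each vector of sum $2$ exactly $r+1$ times and each vector of sum $0$ exactly $r$ times, which gives (2).

Abbreviate $p=p_j(\Omega)$ and $q=q_j(\Omega)$. Since $\Omega=-\Omega$, the number $p^2$ counts the pairs $(\sigma,\sigma')\in\Omega\times\Omega$ with
$$\mathbf 1\sigma=2,\quad \sigma_j=1,\quad \mathbf 1\sigma'=-2,\quad \sigma'_j=-1 .$$
Put $\pi=(\sigma+\sigma')/2$ and $\tau=(\sigma-\sigma')/2$. Then $\pi$ lies in
$$\Pi=\{\pi\in\{0,\pm1\}^n:\ \operatorname{supp}\pi\subseteq N\setminus\{j\},\ \mathbf 1\pi=0\},$$
and $\tau\in\Omega^\pi$ satisfies $\mathbf 1\tau=2$ and $\tau_j=1$. Conversely, every such $(\pi,\tau)$ gives a pair $(\pi+\tau,\pi-\tau)$ of the required kind. The same bijection works when the sums $2,-2$ are replaced by $0,0$. Hence
$$p^2=\sum_{\pi\in\Pi}p_j(\Omega^\pi),\qquad q^2=\sum_{\pi\in\Pi}q_j(\Omega^\pi).$$

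The terms with $\pi=0$ are $p$ and $q$. By (C1), the induction hypothesis applies to all other terms, if there are any. Consequently
$$p^2-p\ \le\ q^2-q.\tag{3}$$
If $p=0$ there is nothing to prove. If $p\ge1$, then (C2) and $\Omega=-\Omega$ give $q\ge1$. As $t^2-t$ is strictly increasing for $t\ge1$, inequality (3) yields $p\le q$. QED

To apply this to covers, say that $\sigma$ *splits* row $i$ if both $\sigma^+$ and $\sigma^-$ meet $\mathcal N_i$. For $M\subseteq\mathcal M$ and $N\subseteq\mathcal N$ let
$$\Omega(M,N)=\{\sigma\in\Sigma(N):\ \sigma\text{ splits all rows in }M\}.$$

**Lemma 3** *For every zero-one matrix, the systems $\Omega(M,N)$ satisfy (C1).*

**Proof:** Let $\pi$ and $\tau$ have disjoint supports. If $\pi$ splits row $i$, then so do $\pi+\tau$ and $\pi-\tau$.

Otherwise $\pi$ misses one of the two signs on $\mathcal N_i$, say the negative one. If $\pi+\tau$ and $\pi-\tau$ both split the row, then $\tau$ and $-\tau$ both have a negative entry on it, so $\tau$ splits it. Conversely, if $\tau$ splits the row, then so do $\pi\pm\tau$.

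Hence $\Omega(M,N)^\pi=\Omega(M',N\setminus\operatorname{supp}\pi)$, where $M'$ consists of the rows of $M$ not split by $\pi$. QED

**Lemma 4** *If $A$ is claw-free, the systems $\Omega(M,N)$ satisfy (C2).*

**Proof:** Let $\sigma\in\Omega(M,N)$ with $\mathbf 1\sigma=2$. Consider bipartite graphs between $\sigma^+$ and $\sigma^-$ such that every row of $M$ contains both ends of some edge. The complete bipartite graph is one. Choose such a graph with an inclusion-minimal edge set. Then for every edge there is a row that contains this edge and no other.

Suppose a column $j$ has three neighbours $j_1,j_2,j_3$. The row belonging to the edge $\{j,j_t\}$ contains $j$ and $j_t$, but neither of the other two neighbours. These three rows carry a claw, a contradiction.

So every component is a path, possibly a single vertex, or an even cycle. The sum of $\sigma$ over a component is therefore $0$ or $\pm1$, and some component has sum $1$. Reverse the signs on that component. Every edge still has ends of opposite sign, so the new vector lies in $\Omega(M,N)$. Its sum is $0$. QED

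A *covering weight* of $A$ is a function
$$\mu(S)=\prod_{j\in S}\lambda_j\prod_{i:\ \mathcal N_i\cap S=\emptyset}\theta_i\qquad\text{with }\lambda_j\ge0,\ \ 0\le\theta_i\le1 .\tag{4}$$
The factor $\theta_i$ is a penalty for leaving row $i$ uncovered. The choice $\lambda_j=1$, $\theta_i=0$ gives $Z_k=z_k$.

**Theorem 2** *If $A$ is claw-free, every covering weight of $A$ is ultra log-concave. In particular this holds if $A$ has the consecutive ones property.*

**Proof:** If $\mu(S)>0$ and $\lambda_j>0$, then $\mu(S\cup\{j\})>0$. Hence $\{k:Z_k>0\}$ is an interval.

Fix disjoint $I,N$ with $|N|$ even. The columns contribute to $\mu_{I,N}(\sigma)$ the factor $\prod_{j\in I}\lambda_j^2\prod_{j\in N}\lambda_j$, which does not depend on $\sigma$. A row meeting $I$ contributes $1$, and a row meeting neither $I$ nor $N$ contributes $\theta_i^2$. Every other row is missed by exactly one of $I\cup\sigma^+$ and $I\cup\sigma^-$, unless $\sigma$ splits it. It therefore contributes
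$$\theta_i+(1-\theta_i)\,[\sigma\text{ splits row }i],$$
where the bracket is $1$ if the statement holds and $0$ otherwise.

Expanding the product shows that $\mu_{I,N}$ is a nonnegative combination of indicator functions of systems $\Omega(M,N)$. These are centred by Theorem 1 and Lemmas 3 and 4. Lemma 2 completes the proof. QED

### The unweighted case

As an example, the $4\times6$ matrix of [Sch05] has rows $\{1,2,3\}$, $\{2,3,4\}$, $\{3,4,5\}$, $\{5,6\}$. Here $(z_2,\dots,z_6)=(3,13,14,6,1)$, and the probabilities $z_k/\binom6k$ are $\frac15,\frac{13}{20},\frac{14}{15},1,1$.

**Corollary 1**

1. *If $A$ is claw-free, $(z_k)$ is ultra log-concave. Equality holds in (1) if and only if $z_k=0$ or every set of $k-1$ columns is a cover.*
2. *$A$ is claw-free if and only if the numbers of covers are log-concave for every matrix obtained from $A$ by deleting rows and deleting or repeating columns.*

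**Proof:** Suppose (1) is tight and $z_k>0$. By Lemma 2 all sets of size $k$ are covers, and hence so are all sets of size $k+1$. Equality then forces $z_{k-1}=\binom n{k-1}$. Both listed cases clearly give equality.

In part 2, one direction follows from Lemma 1 and Theorem 2. For the other, reduce $A$ to a claw and take five copies of each leaf. Then $z_1=1$, $z_2=15$ and $z_3=\binom{15}2+5^3=230$, so $z_2^2<z_1z_3$. QED

**Corollary 2** *Let $A$ be claw-free, and draw columns independently from any fixed distribution. The probability that the first $k$ draws contain a cover is log-concave in $k$.*

**Proof:** For a rational distribution, repeat the columns in proportion to their probabilities. Corollary 1 gives log-concavity for drawing without replacement. Now let the number of copies tend to infinity. Irrational distributions follow by continuity. QED

## 4 Bicriteria set covering problems

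Give the rows weights $w_i\ge0$ and the columns costs $c_j\ge0$. Let $f_2(S)$ be the total weight of the rows covered by $S$, and let $c(S)$ be the cost of $S$. For $\beta>0$ put
$$F_k=\max_{|S|=k}\big(f_2(S)-c(S)\big),\qquad Z_k(\beta)=\sum_{|S|=k}e^{\beta(f_2(S)-c(S))}.$$
Then $\beta^{-1}\log Z_k(\beta)\to F_k$ as $\beta\to\infty$.

Suppose $c=0$ and $w>0$, and let $k$ be at most the size of a smallest cover. Then $(k,F_k)$ is an efficient point of the bicriteria problem in [Sch05], and the maximizers are its Pareto solutions. The numbers $Z_k(\beta)$ take all solutions into account, with more weight on the better ones.

**Theorem 3** *For a zero-one matrix $A$ the following are equivalent.*

1. *$A$ is claw-free.*
2. *$(Z_k(\beta))_k$ is ultra log-concave for all $w,c\ge0$ and $\beta>0$.*
3. *$(Z_k(\beta))_k$ is unimodal for all $w,c\ge0$ and $\beta>0$.*
4. *$(F_k)_k$ is concave for all $w,c\ge0$.*

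**Proof:** Up to the constant factor $e^{\beta\sum_iw_i}$, the summand of $Z_k(\beta)$ is the covering weight with $\lambda_j=e^{-\beta c_j}$ and $\theta_i=e^{-\beta w_i}$. So 1 implies 2 by Theorem 2. Statement 2 implies 3, and it implies 4 by letting $\beta\to\infty$.

Now suppose $A$ contains a claw. Give its three rows weight $3$ and all other rows weight $0$. Give its centre cost $4$, its leaves cost $1$, and all other columns cost $9$. A set containing one of the other columns has value at most $0$. Comparing the remaining sets gives
$$F_1=5,\qquad F_2=4,\qquad F_3=6 .$$
So 4 fails. For large $\beta$ we have $Z_1(\beta)>Z_2(\beta)<Z_3(\beta)$, so 3 fails as well. QED

Thus, taken over all weights and costs, concavity of the optimal values already forces the much stronger counting inequality. We also obtain information on the number of optimal solutions.

**Corollary 3** *Let $A$ be claw-free, and let $P_k$ be the number of sets of size $k$ attaining $F_k$. If $0<k<n$ and $2F_k=F_{k-1}+F_{k+1}$, then $P_{k-1},P_k,P_{k+1}$ satisfy (1).*

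**Proof:** We have $e^{-\beta F_k}Z_k(\beta)\to P_k$ as $\beta\to\infty$. Multiply (1) for $Z(\beta)$ by $e^{-2\beta F_k}$ and pass to the limit. QED

## 5 Multi-covering problems

We now allow constraints $\ell\le Ax\le u$ on $x\in\{0,1\}^n$, and $A$ may be any integer matrix. The sizes of the solutions can then skip a value, which rules out ultra log-concavity. We show that, over all such constraints, nothing else can go wrong.

Call $g:\mathbb Z\to\mathbb R_{\ge0}$ *log-concave* if its support is an interval and $g(t)^2\ge g(t-1)g(t+1)$ for all $t$. Absolute values and inequalities of vectors are meant componentwise.

**Theorem 4** *For an integer matrix $A$ the following are equivalent.*

1. *For all $N\subseteq\mathcal N$ and $\ell,u\in\mathbb Z^m$, the sizes of the zero-one vectors $x$ with support in $N$ and $\ell\le Ax\le u$ form a possibly empty interval.*
2. *For every $\sigma\in\{0,\pm1\}^n$ there is a $\tau\in\{0,\pm1\}^n$ with the same support such that $|\mathbf 1\tau|\le1$ and $|A\tau|\le|A\sigma|$.*
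3. *For all $\lambda_j\ge0$ and all log-concave $g_1,\dots,g_m$, the function*
$$\mu(x)=\prod_{j:\,x_j=1}\lambda_j\ \prod_{i}g_i\big((Ax)_i\big)$$
*is ultra log-concave.*

**Proof:** *3 implies 1.* Take $\lambda$ to be the indicator of $N$ and $g_i$ the indicator of $[\ell_i,u_i]$.

*1 implies 2.* Let $N$ be the support of $\sigma$. Let $\ell$ and $u$ be the componentwise minimum and maximum of $A\sigma^+$ and $A\sigma^-$. Both $\sigma^+$ and $\sigma^-$ are solutions, and their sizes add up to $|N|$. So there is a solution $x$ of size $\lceil|N|/2\rceil$.

Let $\tau\in\Sigma(N)$ have $\tau^+=x$. Then $|\mathbf 1\tau|\le1$ and $A\tau=2Ax-(\ell+u)$. Hence $|A\tau|\le u-\ell=|A\sigma|$.

*2 implies 3.* First let $\mu(x),\mu(y)>0$ with $\mathbf 1x\ge\mathbf 1y+2$. Choose $\tau$ for $\sigma=x-y$, and put $x'=(x+y+\tau)/2$. This is a zero-one vector contained in $x\cup y$, and each $(Ax')_i$ lies between $(Ax)_i$ and $(Ay)_i$. Thus $\mu(x')>0$. The size of $x'$ lies strictly between the sizes of $y$ and $x$, so $\{k:Z_k>0\}$ is an interval.

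Next, for $N\subseteq\mathcal N$ and $d\in\mathbb Z^m$, consider the sign systems
$$\Omega[N,d]=\{\sigma\in\Sigma(N):|A\sigma|\le d\}.$$
Since $\max\{|a+b|,|a-b|\}=|a|+|b|$, we have
$$\Omega[N,d]^\pi=\Omega\big[N\setminus\operatorname{supp}\pi,\ d-|A\pi|\big].$$
This is (C1). Statement 2 gives (C2), because $\mathbf 1\tau$ and $\mathbf 1\sigma$ have the same parity. By Theorem 1, the indicators of these systems are centred when $|N|$ is even.

Finally fix disjoint $I,N$ with $|N|$ even, and put $h_i=2\sum_{j\in I}a_{ij}+\sum_{j\in N}a_{ij}$. The columns contribute a constant factor to $\mu_{I,N}(\sigma)$. Row $i$ contributes
$$g_i\Big(\frac{h_i+t}2\Big)\,g_i\Big(\frac{h_i-t}2\Big),\qquad t=(A\sigma)_i\equiv h_i \pmod 2 .$$
By log-concavity this is a nonincreasing function of $|t|$. On the finitely many values that occur, it is therefore a nonnegative combination of indicators $[\,|t|\le d_i\,]$. Multiplying over the rows expresses $\mu_{I,N}$ as a nonnegative combination of indicators of systems $\Omega[N,d]$. Now apply Lemma 2. QED

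We call such matrices *gap-free*. A zero-one matrix has the *circular ones property* if each row is an interval of the cyclically ordered columns. This includes the consecutive ones property.

**Lemma 5** *A matrix is gap-free in each of the following cases.*

1. *It has the circular ones property.*
2. *It is totally unimodular after a row of ones has been appended.*

**Proof:** We verify statement 2 of Theorem 4.

1. If $|\mathbf 1\sigma|\le1$, take $\tau=\sigma$. Otherwise we may assume $s=\mathbf 1\sigma\ge2$. Extend $\sigma$ periodically to $\mathbb Z$, and define $y_0=0$ and $y_j-y_{j-1}=\sigma_j$. Then $y_{j+n}=y_j+s$. Define $\psi:\mathbb Z\to\mathbb Z$ by
$$\psi(0)=0,\qquad\psi(t+1)-\psi(t)=(-1)^{(t\bmod s)},$$
with $t\bmod s\in\{0,\dots,s-1\}$. It satisfies $\psi(t+s)=\psi(t)+\varepsilon$, where $\varepsilon=s\bmod2$.

   The vector $\tau_j=\psi(y_j)-\psi(y_{j-1})$ has period $n$, has the same support as $\sigma$, and has sum $\varepsilon$. If row $i$ consists of the columns $a+1,\dots,b$ modulo $n$, then
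$$|(A\tau)_i|=|\psi(y_b)-\psi(y_a)|\le|y_b-y_a|=|(A\sigma)_i| .$$

2. By the theorem of Ghouila-Houri [GH62], any set of columns of a totally unimodular matrix can be signed so that the signed sum has entries in $\{0,\pm1\}$. Applied to the support of $\sigma$, this gives $\tau$ with $|\mathbf 1\tau|\le1$ and all $|(A\tau)_i|\le1$. Since $A\tau\equiv A\sigma\pmod 2$, we get $|A\tau|\le|A\sigma|$. QED

In the second case, the addition to ordinary log-concavity in the spirit of [LM26] is the pair of factors in (1). Two rows with disjoint supports give back Liggett's convolution theorem [Lig97].

**Corollary 4** *Each of the following families, counted by size, is ultra log-concave:*

1. *the zero-one solutions of $\ell\le Ax\le u$, if $A$ has the circular ones property;*
2. *the inclusion-minimal covers, if $A$ has the consecutive ones property;*
3. *the dominating sets of a proper circular-arc graph, and in particular of a proper interval graph.*

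**Proof:** Part 1 follows from Lemma 5 and Theorem 4. Part 3 is a special case, because the closed neighbourhood matrix of a proper circular-arc graph has the circular ones property in a suitable vertex order [Tuc71].

For part 2, let $S$ be a cover and $\hat S=S\cup\{0,n+1\}$. A column $j\in S$ is redundant exactly if no row lies strictly between the two neighbours of $j$ in $\hat S$. Hence $S$ is minimal if and only if
$$|\hat S\cap[a,b]|\le2$$
for all $0\le a<b\le n+1$ such that no row lies strictly between $a$ and $b$. These are upper bounds on intervals of columns. Together with the covering constraints they form a system as in part 1. QED

Part 3 strengthens and extends the unimodality of the domination polynomials of paths and cycles proved in [BB22].

Covering weights are among the weights of Theorem 4. So by Theorem 3, every gap-free zero-one matrix is claw-free.

The converse fails. Take eight columns and five rows, where row $i$ consists of all columns except the two ends of the $i$-th edge of a 5-cycle on the columns $1,\dots,5$. The zeros of a $3\times3$ identity submatrix would form a triangle in this cycle, so the matrix is claw-free. Now suppose every row is covered exactly three times. Then $x$ has the same sum on all five edges, so $x_1=\dots=x_5$. The only solutions are $\{6,7,8\}$ and $\{1,\dots,5\}$, and size $4$ is skipped. Thus neither of Theorems 2 and 4 contains the other.

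## 6 More than one block of consecutive ones

Section 5 of [Sch05] considers matrices $A=(A^1|\dots|A^G)$ whose blocks are monotone, meaning that the first and last ones of the rows move to the right from row to row. These matrices are totally unimodular, and their set covering problems are again shortest path problems. Nevertheless, log-concavity can fail already for $G=2$.

The matrix in the proof of Corollary 1 is an example. Its first block is the centre and its second block consists of the fifteen leaves. Strict monotonicity does not help in the weighted setting, since
$$\left(\begin{array}{ccccc|ccc}1&1&1&0&0&1&0&0\\0&1&1&1&0&0&1&0\\0&0&1&1&1&0&0&1\end{array}\right)$$
contains a claw. On the other hand, incidence matrices of odd cycles have the circular ones property but are not totally unimodular.

Rows with arbitrarily many blocks are harmless in the following situation, modelled on the location of stops in a railway network. Let the columns of $A=(A^1|\dots|A^G)$ be divided into $G$ ordered *tracks*, and partition the $2G$ track ends into *junctions*. We call $A$ a *track matrix* if each row is of one of two kinds:

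- it is an interval of one track, or
- it belongs to a junction and is a union of possibly empty track segments starting at the ends in that junction.

We require in addition that any two rows belonging to the same junction are nested.

**Theorem 5** *Track matrices are claw-free. Hence all their covering weights are ultra log-concave.*

**Proof:** Take three rows through a column $j$ of a track $T$, and use part 1 of Lemma 1. If two of them belong to the same junction, they are nested and we are done.

Otherwise each junction row among the three contains all of $T$ between $j$ and one end of $T$, and different junction rows use different ends. Choose a row reaching furthest to the left from $j$ within $T$, and a row reaching furthest to the right. We can make this choice so that all junction rows among the three are chosen. A row that was not chosen is then an interval of $T$, and it lies in the union of the chosen rows. QED

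The nesting condition cannot be dropped. Three rows at one junction that share a column and extend into three different branches may form a claw.

## 7 Conclusion

The covers of a consecutive ones matrix satisfy the same counting inequality as the independent sets of a matroid. Among zero-one matrices, this inequality holds for all covering weights exactly when there is no claw. For two-sided constraints it holds for all log-concave weights exactly when the matrix is gap-free. In both cases Theorem 1 derives the inequality from the existence of a single balanced sign vector in each system.

We leave two questions open. The first is the complexity of recognizing gap-free matrices. The second concerns the matrices with monotone blocks from Section 6: their unweighted cover numbers need not be log-concave, but we do not know whether they are always unimodal.
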